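# Critical Weights, Trees and Local Consistency, or a Polynomial-Size Linear Program for Each Fixed Level of the $P_k$-Matching Hierarchy

Claude

*Autonomous unpublished manuscript*

A *2-matching* of a graph $G$ gives each edge the value 0, 1 or 2 so that the values at each vertex add up to at most two. It is a *$P_k$-matching* if its edges of value 1 form no cycle of length $k$ or less. Cornuéjols and Pulleyblank introduced these objects as a hierarchy of relaxations of the travelling salesman problem. They found that the simple linear description of their convex hull $\mathcal P_k(G)$ for $k\le 4$ breaks down at $k=5$. We prove the following.

1. For every fixed $k$, the polytope $\mathcal P_k(G)$ is the projection of an explicit linear system of size polynomial in the number of vertices. The degree of the polynomial is $2^{O(k^6)}$. The same holds for perfect $P_k$-matchings, and when an arbitrary set of odd cycles of length at most $k$ is excluded.
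2. For ordinary matchings, consistency on sets of $k^{O(1)}$ vertices implies the blossom inequality of every $P_k$-critical subgraph, whatever its size.

By a theorem of Sinha, the degree in the first statement must grow at least linearly with $k$.

## 1. Introduction

An *extended formulation* of a polytope $P$ is a linear system, possibly in additional variables, whose solution set projects onto $P$. Its *size* is the number of its inequalities. When the vertices of $P$ are the solutions of a combinatorial problem, there are two natural questions.

1. Can a linear system for $P$ be written down explicitly?
2. Can it be of polynomial size?

We study these questions for the hierarchy of Cornuéjols and Pulleyblank [4], and begin with what is known at its two ends.

Let $G=(V,E)$ be a simple graph with $n$ vertices. For $S\subseteq V$, the edges inside $S$ form the set $\gamma(S)$ and the edges leaving $S$ form $\delta(S)$. We write $x(F)=\sum_{e\in F}x_e$, identify edge sets with their incidence vectors, and write $\chi_e$ for the vector of a single edge. A *2-matching* is a nonnegative integer vector $x$ with $x(\delta(v))\le 2$ for all $v$. It is *perfect* if equality holds throughout. Its *polygons* are the cycles formed by edges of value 1. The polytope $\mathcal P_k(G)$ is the convex hull of the *$P_k$-matchings*, the 2-matchings all of whose polygons have more than $k$ edges.

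For $k\ge n$, this polytope is twice the matching polytope.

**Theorem 1.1.** (Edmonds [5]; see [10, Chapter 25]) *The convex hull $\mathcal M(G)$ of the matchings of $G$ is defined by*
$$x\ge 0,\qquad x(\delta(v))\le 1\quad(v\in V),\qquad x(\gamma(S))\le (|S|-1)/2\quad(|S|\ge3\text{ odd}).$$
*For every objective function, the dual program has an optimum in which the odd sets of positive value form a laminar family.*

Rothvoss [9] proved that every extended formulation of $\mathcal M(K_n)$ has size $2^{\Omega(n)}$. So a polynomial algorithm does not guarantee a positive answer to the second question. At the other end of the hierarchy both answers are positive.

**Theorem 1.2.** (Cornuéjols, Pulleyblank [3]) *The polytope $\mathcal P_3(G)=\mathcal P_4(G)$ is defined by $x\ge0$, $x(\delta(v))\le2$ for all $v\in V$, and $x(C)\le 2$ for all triangles $C$.*

A graph is *hypomatchable* if the deletion of any vertex leaves a graph with a perfect matching. It is *$P_k$-critical* if it has no perfect $P_k$-matching although each vertex-deleted subgraph has one. In [4] it is shown that $P_k$-critical graphs are hypomatchable, and they are used to solve the unweighted $P_k$-matching problem in polynomial time for fixed $k$. The last section of [4] leaves the polytopes undetermined for $5\le k<n$. Already $\mathcal P_5$ has facets that are not 0,1 inequalities. Moreover, Theorems 5.2 and 6.5 of [4] give a facet of $\mathcal P_5(K_n)$ for every odd set of at least three vertices, so a small system must use additional variables.

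The strongest later result that we know is due to Pap [8]. He gave a strongly polynomial algorithm for minimum weight perfect $P_k$-matching with $k$ fixed, and a totally dual integral description of the corresponding polytope. That description is implicit and has large coefficients. To our knowledge, no formulation of polynomial size was known for any $k\ge5$.

We answer both questions positively for every fixed $k$.

## 2. A family of linear programs

Following an observation of Lovász recorded in [4], we allow the excluded polygons to be chosen freely. Fix $k\ge3$ and a set $\mathcal C$ of odd cycles of $G$, each with at most $k$ edges. A 2-matching is *admissible* if none of its polygons belongs to $\mathcal C$. Let $\mathcal P(G,\mathcal C)$ be the convex hull of the admissible 2-matchings. An even polygon is the average of two doubled matchings. Hence $\mathcal P(G,\mathcal C)=\mathcal P_k(G)$ when $\mathcal C$ contains all odd cycles of length at most $k$.

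For $U\subseteq V$, let $x|_U$ be obtained from $x$ by setting to zero all edges with no end in $U$. A *$U$-pattern* is an admissible 2-matching $a$ with $a=a|_U$. For an integer $m\ge 1$, the system $\mathcal L_m$ has the variables $x\in\mathbf R^E$ and a variable $\lambda(U,a)$ for each set $U$ of at most $m$ vertices and each $U$-pattern $a$. Its constraints are

$$\lambda\ge0,\qquad \lambda(\emptyset,0)=1,\tag{2.1}$$

$$\lambda(U,a)=\sum_{a':\ a'|_U=a}\lambda(U\cup\{v\},a')\qquad(|U|<m,\ v\notin U),\tag{2.2}$$

$$x_e=\sum_a a_e\,\lambda(\{v\},a)\qquad(v\in V,\ e\in\delta(v)).\tag{2.3}$$

Thus every small vertex set carries a probability distribution on its patterns, and these distributions are consistent. This is a relaxation of the kind introduced by Sherali and Adams [11]. Our main result is that it becomes exact at a level independent of $G$.

**Theorem 2.1.** *Let $k\ge 3$, let $\mathcal C$ be a set of odd cycles of $G$ of length at most $k$, and let $m\ge 2^{17k^6}$. Then the projection of $\mathcal L_m$ onto the variables $x$ is $\mathcal P(G,\mathcal C)$.*

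A pair $(U,a)$ is specified by listing each vertex of $U$ with its at most two partners. So there are at most $(n+1)^{3m}$ such pairs. The convex hull of the perfect admissible 2-matchings is the face given by $x(\delta(v))=2$ for all $v$. We obtain:

**Corollary 2.2.** *For each fixed $k$, the convex hulls of the $P_k$-matchings and of the perfect $P_k$-matchings of $G$ have extended formulations of size $n^{2^{O(k^6)}}$. They have coefficients in $\{0,\pm1,\pm2\}$ and can be written down in polynomial time.*

Consistent distributions can be glued together along a tree. This is the standard reason why such systems are exact on graphs of bounded tree-width (Bienstock and Özbay [1], Wainwright and Jordan [13]), and we use the same device. Here, however, $G$ is arbitrary. The tree is constructed from the objective function, and the gluing does not produce a 2-matching, since the two ends of an edge may disagree about its value. The work lies in showing that these disagreements never yield a profit.

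Section 3 reduces the theorem to *critical* weights, the weighted analogue of $P_k$-critical graphs. In Section 4 we show that critical weights force a tree-like structure, which every nearly optimal alternating path must follow. In Section 5 we show that if disagreements are profitable, then one of them lies at the end of such a path. Theorem 2.1 is proved in Section 6, and Section 7 discusses the dependence on $k$.

## 3. Properties of critical weights

For $w\in\mathbf R^E$, let $\nu(w)$ be the maximum weight of a matching and $\beta(w)$ the maximum weight of an admissible 2-matching. Clearly $\beta(w)\ge2\nu(w)$. A matching of weight $\nu(w)$ is *optimal*. We call $w$ *critical* if $\beta(w)=2\nu(w)$ and every vertex is missed by some optimal matching. Most of the paper concerns the following situation:

$$G\text{ is connected},\quad n\ge2,\quad w\text{ is positive and critical}.\tag{$*$}$$

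Unit weights on a $P_k$-critical graph with more than one vertex give an example, when all odd cycles of length at most $k$ are excluded. We abbreviate $\nu(w)$ to $\nu$. A matching is *full* on an odd set $S$ if it has $(|S|-1)/2$ edges in $\gamma(S)$.

**Lemma 3.1.** *Assume $(*)$.*

(a) *There are a laminar family $\mathcal B$ of odd sets with $V\in\mathcal B$, and numbers $z_B>0$ and $c_e\ge0$, such that*
$$w_e=\sum_{B\in\mathcal B:\ e\in\gamma(B)}z_B-c_e\qquad(e\in E).\tag{3.1}$$
*Every optimal matching is full on every $B\in\mathcal B$ and uses only edges with $c_e=0$.*

(b) *There are optimal matchings $N_v$ $(v\in V)$, with $N_v$ missing only $v$, such that $P(u,v):=N_u\triangle N_v$ is a single even path from $u$ to $v$ for all $u,v$. If $u,v\in B\in\mathcal B$, this path lies in $G[B]$.*

**Proof.** (a) Take a laminar dual optimum from Theorem 1.1. Each vertex is missed by an optimal matching, so the vertex variables vanish. Since $w>0$, each edge lies inside a set of positive value. Connectivity and laminarity then give $V\in\mathcal B$. The remaining assertions are complementary slackness.

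(b) By (a), each optimal matching misses exactly one vertex. Number the edges $e_1,e_2,\dots$, and let $N_v$ be the optimal matching missing $v$ that maximizes $\sum_{e_i\in N_v}2^i$. Then $N_u\triangle N_v$ consists of an even path from $u$ to $v$ and some cycles. Switching one of these cycles in both matchings would keep both optimal and increase the tie-breaking sum of one. So there are no cycles. If $u,v\in B$, fullness implies that no edge of $N_u$ or $N_v$ leaves $B$. □

We call the members of $\mathcal B$ *blossoms*, and reserve the letters $A$ and $B$ for them. Put $Z_B=\sum_{A\supseteq B}z_A$. By Lemma 3.1(a), the edges of any optimal matching inside $B$ each have weight at least $Z_B$, and their total weight is
$$\nu_B=\sum_{A\subsetneq B}z_A\frac{|A|-1}2+Z_B\frac{|B|-1}2 .$$
For a real vector $x\ge0$ define
$$s_B(x)=2\nu_B-\sum_{e\in\gamma(B)}w_ex_e,\qquad \eta_B(x)=|B|-1-x(\gamma(B)).$$
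An admissible 2-matching of $G[B]$ can be completed outside $B$ by $2N_v$, where $v\in B$. Therefore
$$s_B(x)\ge0\quad\text{for every admissible }x.\tag{3.2}$$

**Lemma 3.2.** *Assume $(*)$. If $x\ge0$ and $s_A(x)\ge0$ for all $A\subsetneq B$, then $s_B(x)\ge Z_B\,\eta_B(x)$.*

**Proof.** By (3.1),
$$s_B(x)=\sum_{e\in\gamma(B)}c_ex_e+\sum_{A\subsetneq B}z_A\eta_A(x)+Z_B\eta_B(x).$$
Consider the maximal blossoms $A\subsetneq B$ with $\eta_A(x)<0$. They are disjoint. For each of them, the terms indexed by edges of $\gamma(A)$ and by blossoms contained in $A$, including $A$, add up to $s_A(x)-(Z_A-z_A)\eta_A(x)\ge0$. All other terms of the two sums are nonnegative. □

In particular, under $(*)$ every admissible $x$ of weight $2\nu$ satisfies $x(E)\ge n-1$.

We now turn to arbitrary weights. For $y\in\mathbf R^V$ put $w^y_{uv}=w_{uv}-y_u-y_v$. The next theorem is in substance a version of Pap's min-max theorem [8]. We prove it in the form we need, using the reduction to bipartite matching of Cornuéjols, Hartvigsen and Pulleyblank [2].

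**Theorem 3.3.** *For every graph $G$ and every $w\in\mathbf R^E$ there is $y\ge0$ such that $w^y$ is critical and $\beta(w)=2y(V)+2\nu(w^y)$.*

**Proof.** The set $Y$ of those $y\ge0$ for which $w^y$ is critical is closed, and it contains all sufficiently large $y$. On $Y$, the continuous function $F(y)=2y(V)+2\nu(w^y)$ is at least $\beta(w)$. It is also at least $2y(V)$, so it attains its minimum at some $y\in Y$. We show that $F(y)=\beta(w)$. Until the end of the proof, "weight" refers to $w^y$.

Call the vertex sets of the components of the graph of positive edges *atoms*. Both $\nu$ and $\beta$ are additive over these components, so each is a single vertex or satisfies $(*)$. Let $H$ be the graph on the atoms in which two are adjacent if an edge of weight zero joins them. By the Gallai–Edmonds theorem [6], there is a set $\mathcal A$ of atoms such that every component of $H-\mathcal A$ is hypomatchable or has a perfect matching, and $\mathcal A$ can be matched into distinct hypomatchable components.

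Call the union of the atoms of a hypomatchable component a *cluster*. For an atom or cluster $K$, let $\nu^K$ be the maximum weight of a matching in $G[K]$. Edges between atoms are nonpositive, so admissible 2-matchings of $G[K]$ weigh at most $2\nu^K$. By Lemma 3.1, for every $v\in K$ the graph $G[K-v]$ has a perfect matching of weight $\nu^K$. A cluster $K$ is *free* if $y_v=0$ for some $v\in K$, or if $G[K]$ has a perfect admissible 2-matching of weight $2\nu^K$.

*Case 1. The clusters that are not free can be matched into $\mathcal A$ by edges of weight zero.* By the Mendelsohn–Dulmage theorem [6], a single such matching between clusters and $\mathcal A$ covers both $\mathcal A$ and all these clusters. Add perfect matchings of the remaining, even, components of $H-\mathcal A$, and give the corresponding edges of $G$ the value 2. Complete this by doubled optimal matchings inside the matched atoms and clusters. Each unmatched cluster is free, so it can be covered optimally except possibly for one vertex with $y_v=0$. The result is an admissible $x$ with $w^yx=2\nu(w^y)$ that has degree 2 wherever $y_v>0$. Hence $wx=F(y)$, as required.

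*Case 2. They cannot be so matched.* By Hall's theorem, some set $\mathcal K$ of clusters that are not free has a neighbour set $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|<|\mathcal K|$. For small $\varepsilon>0$, define $y'\ge0$ by lowering $y$ by $\varepsilon$ on the clusters of $\mathcal K$ and raising it by $\varepsilon$ on the atoms of $\mathcal A'$. Partition $V$ into the clusters of $\mathcal K$ and the remaining atoms. Edges between different parts remain nonpositive.

Inside $K\in\mathcal K$ all weights rise by $2\varepsilon$. The perfect admissible 2-matchings of $G[K]$ were strictly suboptimal, and all others have $x(\gamma(K))\le|K|-1$. Inside $K\in\mathcal A'$ all weights fall by $2\varepsilon$, and by the remark after Lemma 3.2 every admissible optimum had $x(\gamma(K))\ge|K|-1$. In both cases the doubled optimal perfect matchings of the graphs $G[K-v]$ remain optimal among admissible 2-matchings of $G[K]$.

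Thus $y'\in Y$. Each cluster of $\mathcal K$ changes $F$ by $-2\varepsilon|K|+2\varepsilon(|K|-1)=-2\varepsilon$, and each atom of $\mathcal A'$ changes it by $2\varepsilon$. So $F(y')<F(y)$, a contradiction. □

## 4. The tree of alternating paths

In this section and the next we assume $(*)$ and put $\kappa=k^2$.

For an edge $uv$, the 2-matching $N_u+N_v+\chi_{uv}$ weighs more than $2\nu$, so it is not admissible. Its only polygon is $C_{uv}=P(u,v)\cup\{uv\}$. Hence $C_{uv}$ has at most $k$ edges. The following lemma extends this argument.

**Lemma 4.1.** *Let $M$ be a matching that misses only the vertex $q$, and let $uv$ be an edge with $w(M)+w_{uv}>\nu$. Let $f\in(N_u\cup M)\setminus N_q$. Suppose that $f\in\gamma(S)$ for every odd set $S\supseteq\{u,v\}$ on which $N_q,N_u,N_v$ and $M$ are all full. Then $f$ lies on a cycle of length at most $k$ in the graph*
$$H=N_q\cup N_u\cup N_v\cup M\cup\{uv\}.$$

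**Proof.** Put
$$d=(N_u-N_q)+(N_v-N_q)+(M-N_q)+\chi_{uv}-\chi_f .$$
We have $d_e\ge0$ for $e\notin N_q$, and $d(\delta(p))\le0$ for $p\ne q$. Let $S$ be an odd set on which $N_q$ is full. Each of the three differences contributes a nonpositive integer to $d(\gamma(S))$. If all three contribute zero and $uv\in\gamma(S)$, then $f\in\gamma(S)$. So $d(\gamma(S))\le0$.

These are all the inequalities of Theorem 1.1 that are tight at $N_q$. Hence, for small $\varepsilon>0$, the vector $N_q+\varepsilon d$ is a convex combination $\sum\mu_iM_i$ of matchings of $H$. Call $\nu-w(M_i)\ge 0$ the deficit of $M_i$. The average deficit is $-\varepsilon\, wd<\varepsilon w_f$.

Let $p_1,p_2$ be the ends of $f$. The degree of $p_j$ in $N_q+\varepsilon d$ is at most $1-\varepsilon$, so the $M_i$ that miss $p_j$ have total coefficient at least $\varepsilon$. Let $\alpha_j$ be their least deficit. Suppose $\alpha_1+\alpha_2\ge w_f$, and choose $0\le\alpha_j'\le\alpha_j$ with $\alpha_1'+\alpha_2'=w_f$. A matching that misses both ends of $f$ has deficit at least $w_f$. So the deficit of each $M_i$ is at least the sum of the $\alpha'_j$ over the vertices $p_j$ that it misses. The average deficit is then at least $\varepsilon w_f$, a contradiction.

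Thus there are matchings $M',M''$ of $H$, missing $p_1$ and $p_2$ respectively, such that the 2-matching $M'+M''+\chi_f$ weighs more than $2\nu$. It has a polygon in $\mathcal C$. This polygon contains $f$, because $M'\cup M''$ is bipartite. □

Fix a root $r\in V$, and put $N=N_r$ and $P_v=P(r,v)$. For a path $Q$, we write $Q[p,q]$ for its subpath from $p$ to $q$.

**Lemma 4.2.** *If $uv\in E$, the common initial segment of $P_u$ and $P_v$ contains all but at most $\kappa$ edges of each.*

**Proof.** Let $p$ be the last vertex of this segment. Since $P_u\triangle P_v=P(u,v)$, the vertex $p$ lies on $C_{uv}$. By symmetry it suffices to bound the length of $P_u[p,u]$.

Let $S\supseteq\{u,v\}$ be an odd set on which $N,N_u,N_v$ are full. No edge of $N_u$ or $N_v$ leaves $S$, and at most one edge of $N$ does. So $S$ contains $C_{uv}$, and $P_u$ has at most one edge in $\delta(S)$. It follows that $P_u[p,u]$ lies in $S$. By Lemma 4.1, with $q=r$ and $M=N$, every edge of $P_u[p,u]$ outside $N$ lies on a cycle of length at most $k$ in $H$.

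An edge of $H$ outside $P_u\cup C_{uv}$ belongs to all of $N,N_u,N_v$, so it is isolated in $H$. The vertices of $C_{uv}$ therefore cut $P_u[p,u]$ into at most $k$ pieces whose inner vertices have degree two in $H$. A piece with more than one edge has an edge outside $N$, and the short cycle through that edge contains the whole piece. So every piece has at most $k$ edges. □

**Lemma 4.3.** *Let $q\in B$, and let $D$ be an $N_q$-alternating cycle in $G[B]$ with $w(N_q\triangle D)>\nu-Z_B$. Then $D$ has at most $\kappa$ edges.*

**Proof.** Let $W=\{u\in B: N_u\cap D=N_q\cap D\}$. This set contains $q$ and no vertex of $D$. For a vertex $p$ of $D$, the path $P(q,p)$ lies in $G[B]$ and its edges weigh at least $Z_B$. So there is an edge $uv\in\gamma(B)$ with $u\in W$, $v\notin W$ and $w_{uv}\ge Z_B$. The matchings $N_u$ and $N_v$ differ on $D$, so $C_{uv}$ shares an edge with $D$.

Apply Lemma 4.1 with $u$ in the role of $q$ and with $M=N_u\triangle D$. We have $w(M)+w_{uv}>\nu$, and $H$ consists of the connected graph $C_{uv}\cup D$ and isolated edges. If $N_u,N_v,M$ are full on an odd set containing $u$ and $v$, then no edge of $H$ leaves this set, so it contains $D$. Thus every edge of $D\setminus N_u$ lies on a cycle of length at most $k$ in $H$. As in Lemma 4.2, the vertices of $C_{uv}$ cut $D$ into at most $k$ pieces, each of length at most $k$. □

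Let $T$ be the rooted tree whose *nodes* are the initial segments of the paths $P_v$. The parent of a node is obtained by deleting its last edge. We write $[v]$ for the node $P_v$. We write $t\le t'$ if $t$ is an ancestor of $t'$, allowing equality, and $t\wedge t'$ for the deepest common ancestor. The depth of $t$ is $h(t)$, we put $h(v)=h([v])$, and dist denotes distance in $T$. Lemma 4.2 gives
$$|h(u)-h(v)|\le\kappa,\qquad \operatorname{dist}([u],[v])\le2\kappa\qquad(uv\in E).\tag{4.1}$$
We also have
$$\operatorname{dist}(t,[p])\le3\kappa^2\quad\text{if }p\text{ is the last vertex of the node }t.\tag{4.2}$$
This is clear for the root. For any other $t$, connectivity gives an edge $uv$ with $t\le[v]$ and $t\not\le[u]$. By Lemma 4.2, $P_v$ extends $t$ by at most $\kappa$ edges. Then (4.1) gives $\operatorname{dist}([v],[p])\le2\kappa^2$, and (4.2) follows.

The *base* of a blossom $B$ is its unique vertex $b$ not covered by $N\cap\gamma(B)$. If $r\in B$, then $b=r$. Otherwise each $P_v$ with $v\in B$ has exactly one edge in $\delta(B)$, namely the edge of $N$ at $b$. Since $P_v\triangle P_b=P(b,v)$ lies in $G[B]$, in either case $P_b$ meets $B$ only in $b$, and $P_v$ is $P_b$ followed by $P(b,v)$. In particular,
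$$[b]\le[v]\quad\text{for all }v\in B.\tag{4.3}$$

A *$B$-path* is an $N$-alternating path $Q$ in $G[B]$ that starts at the base of $B$ and has an even number of edges, possibly zero. Its *loss* is $\ell(Q)=w(Q\cap N)-w(Q\setminus N)$. We call $Q$ *cheap* if $\ell(Q)<Z_B$.

For $A\subsetneq B$, consider the maximal subpaths of $Q$ that lie in $A$. Let $n_A(Q)$ be the number of these that avoid the base of $A$. Each of them is perfectly matched by $N$, so it has one more edge in $N$ than outside $N$. A subpath containing the base has equally many edges of both kinds. By (3.1),
$$\ell(Q)=c(Q\setminus N)+\sum_{A\subsetneq B}z_A\,n_A(Q)\ \ge 0.\tag{4.4}$$

**Lemma 4.4.** *Let $Q$ be a cheap $B$-path from $b$ to $v$.*

(a) *Consecutive visits of $Q$ to $P_v$ are at most $\kappa$ edges apart on $Q$.*

(b) *Every vertex $q$ of $Q$ satisfies $h(q)-h([q]\wedge[v])\le5\kappa^2$.*

(c) *If $q'$ precedes $q$ on $Q$, then $h(q')\le h(q)+6\kappa^2$.*

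**Proof.** (a) The matchings $N_b$ and $N$ agree on $\gamma(B)$. So $M=N_b\triangle Q$ is a matching of weight $\nu-\ell(Q)$ that misses only $v$. Hence $M\triangle N_v=Q\triangle P(b,v)$ consists of disjoint $N_v$-alternating cycles in $G[B]$. Switching any one of them in $N_v$ loses a nonnegative amount, and these amounts add up to $\ell(Q)<Z_B$. By Lemma 4.3, each cycle has at most $\kappa$ edges. The part of $Q$ between consecutive visits to $P_v$ is either an edge of $P_v$ or lies in one of the cycles.

(b) Both ends of $Q$ are on $P_v$, so $q$ is within $\kappa$ edges of a vertex of $P_v$. By (4.1) and (4.2), $[q]$ is within $2\kappa^2+3\kappa^2$ of an ancestor of $[v]$.

(c) Let $p$ be the last vertex of $Q[q,v]$ that is either $q$ or the base of a blossom containing $q$. By (4.3), $h(p)\le h(q)$. Let $p'=p$ if $Q[b,p]$ has even length. Otherwise let $p'$ be the next vertex of $Q$, so that $pp'\in N$.

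We claim that no blossom $A'$ containing $p'$ has its base after $p'$ on $Q$. Such an $A'$ would contain $p$, and $p$ would not be its base. If $p\ne q$, then $p$ is the base of a blossom $A$ containing $q$. The inclusion $A'\subseteq A$ would make $p$ the base of $A'$, so $A\subseteq A'$. In all cases $q\in A'$, contrary to the choice of $p$.

By the claim, $n_A(Q[b,p'])\le n_A(Q)$ for every $A\subsetneq B$. So $Q[b,p']$ is cheap by (4.4). Applying (b) to it gives
$$h(q')\le h(p')+5\kappa^2\le h(q)+\kappa+5\kappa^2.\qquad\square$$

Put $L=31\kappa^4$. For a node $t$, let $X_t$ be the set of the last $L$ vertices of the path $t$, or all its vertices if it has fewer. The next result says that cheap paths must pass through these bounded sets.

**Proposition 4.5.** *Let $Q$ be a cheap $B$-path from $b$ to $v$, let $q$ be a vertex of $Q$, and let $t$ be a node with*
$$[b]\le t\le[q]\wedge[v],\qquad h(q)-h(t)\le5\kappa^2.\tag{4.5}$$
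*Then $Q[b,q]$ contains a vertex $p\in X_t$ such that $Q[p,q]$ has at most $15\kappa^3$ edges.*

**Proof.** The path $t$ is an initial segment of $P_v$ and contains $b$. Let $p$ be the last vertex of $Q[b,q]$ on $t$. The *position* of a vertex $p'$ of $P_v$ is the length of $P_v[r,p']$. By (4.2), it differs from $h(p')$ by at most $3\kappa^2$.

Any vertex of $P_v$ on $Q[p,q]$ other than $p$ has position greater than $h(t)$. By Lemma 4.4(c), its position is at most $h(q)+9\kappa^2\le h(t)+14\kappa^2$. So there are at most $14\kappa^2$ such vertices. By Lemma 4.4(a), $Q[p,q]$ has at most $(14\kappa^2+1)\kappa\le15\kappa^3$ edges.

By (4.1), the position of $p$ is then at least $h(q)-15\kappa^4-3\kappa^2>h(t)-L$. Hence $p\in X_t$. □

## 5. 2-matchings with stubs

A *stub at $v$* is a pair $(v,e)$ with $e\in\delta(v)$. It should be thought of as the half of $e$ next to $v$. A *configuration* $\varphi$ consists of an admissible 2-matching $x^\varphi$ and a family of stubs, with repetitions allowed. The *degree* of $v$ is $x^\varphi(\delta(v))$ plus the number of stubs at $v$, and we require it to be at most two. The *vector* of $\varphi$ is
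$$\bar\varphi=x^\varphi+\tfrac12\sum_{\text{stubs }(v,e)}\chi_e .$$

**Theorem 5.1.** *Assume $(*)$, and let $\varphi$ be a configuration with $w\bar\varphi>2\nu$. Then there are a blossom $B$, a stub $(v,e)$ of $\varphi$ with $e\in\gamma(B)$, and a cheap $B$-path that ends at $v$ and uses only edges of $N\cup\operatorname{supp}x^\varphi$.*

**Proof.** Call a configuration *derived* if its 2-matching uses only edges of $N\cup\operatorname{supp}x^\varphi$ and its stubs are copies of stubs of $\varphi$. Since $s_V(\bar\varphi)<0$, there is a minimal blossom $B$ for which some derived $\psi$ has $s_B(\bar\psi)<0$. Delete from $\psi$ all edges outside $\gamma(B)$ and all stubs on such edges. Let $b$ be the base of $B$, and let $N'=N\cap\gamma(B)$.

*Step 1. Decomposition into alternating paths and cycles.* Call an odd set $S\subseteq B$ *closed* if $N$ is full on $S$ and $x^\psi(\gamma(S))=|S|$. Then no edge of $\psi$ leaves $S$, and there is no stub at a vertex of $S$. Let $\sigma(S)$ be the vertex of $S$ missed by $N\cap\gamma(S)$, and put
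$$g(S)=\sum_{e\in\gamma(S)}w_ex^\psi_e-2w(N\cap\gamma(S)).$$
If $\sigma(S)=b$, we can complete $x^\psi$ on $S$ by $2N'$ outside $S$. In that case (3.2) gives $g(S)\le0$.

Let $\mathcal S$ be a maximal family of disjoint closed sets. Enlarge $G[B]$ by adding, for each stub $(v,e)$ of $\psi$, a new vertex joined to $v$ by a new edge of weight $w_e/2$. Let $x'$ be the 2-matching of the enlarged graph that equals 1 on the new edges, $2N$ on $\gamma(S)$ for $S\in\mathcal S$, and $x^\psi$ elsewhere. Put $d=x'-2N'$. Then
$$wd+\sum_{S\in\mathcal S}g(S)=-s_B(\bar\psi)>0.\tag{5.1}$$

We claim that $N'+\varepsilon d$ lies in the matching polytope of the enlarged graph for small $\varepsilon>0$. The nonnegativity and degree constraints are clear. An odd set $W$ could be violated only if $N'$ is full on $W$ and $x'(\gamma(W))=|W|$. Every vertex of such a set has $x'$-degree two inside $W$. So $W$ contains no new vertex and no $\sigma(S)$, and it meets each $S\in\mathcal S$ in a union of edges of $N$. Removing these intersections from $W$ leaves a closed set disjoint from all members of $\mathcal S$. This contradicts maximality and proves the claim.

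Write $N'+\varepsilon d$ as a convex combination of matchings, and split their symmetric differences with $N'$ into components. This gives
$$d=\sum_J\alpha_J\,d^J,\qquad \alpha_J>0,\qquad d^J=(N'\triangle J)-N'.$$
Here each $J$ is an alternating path or cycle in the support of $d$, and $N'\triangle J$ is a matching.

Let $S\in\mathcal S$. If $\sigma(S)=b$, then $d$ vanishes on all edges meeting $S$. Otherwise it vanishes on all of them except the edge of $N'$ at $\sigma(S)$, where it is $-2$. In the latter case, the $J$ that meet $S$ are paths ending at $\sigma(S)$, and their coefficients add up to 2.

*Step 2. Selection of one path.* For each $J$ we define a derived configuration $\psi_J$. Start with $2(N'\triangle J)$. Restore $x^\psi$ on $\gamma(S)$ for each $S\in\mathcal S$ that $J$ meets, and replace each doubled new edge by two copies of its stub. Then
$$-s_B(\bar\psi_J)=2wd^J+\sum_{S\text{ meeting }J}g(S).$$
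Multiply by $\alpha_J$ and add. The result is $2wd+2\sum_{\sigma(S)\ne b}g(S)$, which is positive by (5.1). So we may fix $J$ with $s_B(\bar\psi_J)<0$.

By the minimality of $B$ and Lemma 3.2, $\eta_B(\bar\psi_J)<0$. Thus the degrees in $\psi_J$ add up to more than $2|B|-2$. They are all 0 or 2, so they are all 2. In particular $b$ has degree 2, which means that $J$ is a path starting at $b$. By (3.2), $\psi_J$ has a stub $(v,e)$, so $J$ ends with the corresponding new edge.

Hence $J$ meets no member of $\mathcal S$, and it consists of a $B$-path $Q$ ending at $v$, followed by that new edge. The edges of $Q$ lie in $N\cup\operatorname{supp}x^\varphi$, and
$$s_B(\bar\psi_J)=2\ell(Q)-w_e<0.\tag{5.2}$$

*Step 3. The path $Q$ is cheap.* Let $A\subsetneq B$ be a blossom with $e\in\gamma(A)$, and let $b'$ be its base. Suppose that $n_A(Q)=0$. Then $Q$ meets $A$ in a single subpath, which contains $b'$ and $v$. Either $b'=b$, or the edge of $N$ at $b'$ lies on $Q$ and leaves $A$. In both cases the subpath is $Q[b',v]$, and $Q[b,b']$ is a $B$-path. The latter has nonnegative loss, so
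$$s_A(\bar\psi_J)=2\ell(Q[b',v])-w_e\le2\ell(Q)-w_e<0.$$
This contradicts the minimality of $B$.

Therefore $n_A(Q)\ge1$ for all such $A$. By (4.4), (3.1) and (5.2),
$$\ell(Q)\ \ge\sum_{A\subsetneq B:\ e\in\gamma(A)}z_A\ \ge\ w_e-Z_B\ >\ 2\ell(Q)-Z_B .$$
So $\ell(Q)<Z_B$. □

## 6. Gluing the local distributions

We can now prove the theorem stated in Section 2.

**Theorem 2.1.** *Let $k\ge 3$, let $\mathcal C$ be a set of odd cycles of $G$ of length at most $k$, and let $m\ge 2^{17k^6}$. Then the projection of $\mathcal L_m$ onto the variables $x$ is $\mathcal P(G,\mathcal C)$.*

**Proof.** An admissible $x$ extends to a solution by putting $\lambda(U,a)=1$ if $a=x|_U$, and $0$ otherwise. Conversely, let $(x,\lambda)$ be a solution. We must show that $wx\le\beta(w)$ for every $w$.

Take $y$ from Theorem 3.3. Since $x\ge0$ and $x(\delta(v))\le2$,
$$wx\le2y(V)+\sum_{G'}\ \sum_{e\in E(G')}w^y_ex_e,$$
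where $G'$ ranges over the nontrivial components of the graph of edges with $w^y_e>0$. Each $G'$ satisfies $(*)$, with the weights $w^y$ and the members of $\mathcal C$ that it contains. Restricting patterns to $E(G')$ turns $(x,\lambda)$ into a solution of the system for $G'$. It therefore suffices to prove $wx\le2\nu$ under the assumption $(*)$.

We construct a random configuration whose expected vector is $x$, and then show that its weight never exceeds $2\nu$.

*Step 1. Searches.* Put $R=16\kappa^3$. To *query* a vertex $v$ of an unknown admissible 2-matching $a$ is to learn its values on $\delta(v)$. The *search at the node $t$* queries, in breadth-first order, all vertices within distance $R$ of $X_t$ in the graph $N\cup\operatorname{supp}a$. Its *outcome* is the pair $(U_t,a^t)$, where $U_t$ is the queried set and $a^t=a|_{U_t}$. The graph searched has maximum degree three, so $|U_t|\le3L\,2^R$. Any $L+1$ searches together query at most
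$$3L(L+1)2^{16k^6}\le2^{17k^6}\le m$$
vertices.

Let $I$ be a set of at most $L+1$ nodes, and run their searches one after another without repeating a query. At each moment the information gathered is a pair $(U,a')$, with $a'$ a $U$-pattern. By (2.2), $\lambda(U,a')$ is the sum of the values of $\lambda$ over the possible answers to the next query. So $\lambda$ defines a probability distribution on the final pairs, and hence a joint distribution $\pi_I$ of the outcomes at the nodes of $I$.

The final pairs do not depend on the order of the searches. Running those of a subset $I'\subseteq I$ first shows that $\pi_{I'}$ is the marginal of $\pi_I$.

*Step 2. Sampling.* Visit the nodes of $T$ in order of depth. For a node $t$, let $I(t)$ consist of $t$ and its ancestors within distance $L$. Draw the outcome at $t$ from $\pi_{I(t)}$, conditioned on the outcomes already drawn at the other nodes of $I(t)$. These other nodes belong to $I(t^-)$, where $t^-$ is the parent of $t$. By induction, the outcomes on $I(t)$ have the joint distribution $\pi_{I(t)}$. In particular they are restrictions of a common pattern, so
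$$a^t_e=a^{t'}_e\quad\text{if }t'\le t,\ \ h(t)-h(t')\le L,\ \text{ and }e\text{ meets both }U_t\text{ and }U_{t'}.\tag{6.1}$$

For $e\in\delta(v)$, let $\xi^v_e=a^{[v]}_e$. This is the value that $v$ *proposes* for $e$. Since $v\in X_{[v]}$, the search at $[v]$ may begin by querying $v$. So the expectation of $\xi^v_e$ is $x_e$, by (2.3).

Give each edge the value proposed by its ends if they agree, and the value zero otherwise. This is a 2-matching. From each of its polygons $C\in\mathcal C$, remove one edge $e$, chosen so that every blossom containing both ends of $e$ contains all of $C$. Such an edge exists: in the smallest blossom containing $C$, the maximal proper sub-blossoms are disjoint and none contains $C$, so some edge of $C$ lies in none of them.

Let $x^\varphi$ be the resulting admissible 2-matching. Complete it to a configuration $\varphi$ by taking $\xi^v_e-x^\varphi_e$ copies of each stub $(v,e)$. For $e=uv$ we have $\bar\varphi_e=(\xi^u_e+\xi^v_e)/2$. So the expectation of $\bar\varphi$ is $x$.

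Suppose now that $wx>2\nu$. Fix a sample of positive probability with $w\bar\varphi>2\nu$. Theorem 5.1 provides a blossom $B$ with base $b$, a stub $(v,e)$ with $e\in\gamma(B)$, and a cheap $B$-path $Q$ from $b$ to $v$. Every edge of $Q$ outside $N$ has a positive proposal from both of its ends.

*Step 3. The searches follow $Q$.* We claim that if $q$ is a vertex of $Q$ and $t$ satisfies (4.5), then $q$ is within distance $15\kappa^3$ of $X_t$ in the graph $N\cup\operatorname{supp}a^t$. In particular, $q\in U_t$.

We use induction along $Q$. Take $p\in X_t$ from Proposition 4.5. If $p=q$, there is nothing to prove. Otherwise, we first show for each vertex $q'\ne q$ of $Q[p,q]$ that
$$\text{if }q'\in U_t,\text{ then }a^t\text{ agrees with }\xi^{q'}\text{ on }\delta(q').\tag{6.2}$$
By (4.1) and (4.5), $\operatorname{dist}([q'],t)\le30\kappa^4+5\kappa^2\le L$. If $t\le[q']$, then (6.2) is an instance of (6.1).

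If not, let $t'=[q']\wedge t$. This node is within distance $L$ of both $t$ and $[q']$. Since $t\le[v]$, we also have $t'=[q']\wedge[v]$. By (4.3) and Lemma 4.4(b), the pair $q',t'$ satisfies (4.5). So $q'\in U_{t'}$ by the induction hypothesis. Applying (6.1) to $t',t$ and to $t',[q']$ gives (6.2).

Now start at $p$ and move along $Q[p,q]$. By (6.2), whenever the current vertex is in $U_t$, the next edge belongs to $N\cup\operatorname{supp}a^t$. The subpath has at most $15\kappa^3\le R$ edges, so the search follows it to $q$. This proves the claim.

*Step 4. The stub cannot exist.* Write $e=uv$. The stub $(v,e)$ arose either because $\xi^u_e\ne\xi^v_e$, or because $e$ was removed from a polygon $C\in\mathcal C$. Let $K=\{u,v\}$ in the first case, and let $K$ be the vertex set of $C$ in the second. In both cases $K\subseteq B$, and $G[K]$ is connected with at most $k$ vertices.

Let $t$ be the deepest common ancestor of the nodes $[q]$, $q\in K$. By (4.3), $[b]\le t$. By (4.1),
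$$h(q)-h(t)\le2k\kappa\le5\kappa^2\le L\qquad(q\in K).$$
Step 3, applied with $q=v$, shows that the search at $t$ reaches $v$ within distance $15\kappa^3$.

In the first case, $e$ meets $U_t$, so (6.1) gives $\xi^u_e=a^t_e=\xi^v_e$. This is a contradiction.

In the second case, every vertex of $C$ proposes the value 1 for both of its edges on $C$. By (6.1), $a^t$ agrees with these proposals at each vertex of $C$ that lies in $U_t$. Since $15\kappa^3+k\le R$, the search continues from $v$ all the way round $C$. Thus $C$ is a polygon of $a^t$, although $a^t$ is admissible. This is again a contradiction.

Hence $wx\le2\nu$. □

## 7. Some remarks about the dependence on $k$

The bound on $m$ is far too large for computation. Some growth of the exponent with $k$ is unavoidable, however. Sinha [12, Theorem 1.2] proved that there is a constant $\alpha>0$ with the following property. If $2/n\le\varepsilon\le1$ and $\mathcal M(K_n)\subseteq P\subseteq(1+\varepsilon)\mathcal M(K_n)$, then every extended formulation of the polytope $P$ has size at least $\binom n{\alpha/\varepsilon}$.

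**Remark 7.1.** *For $3\le k\le n/2$, every extended formulation of $\mathcal P_k(K_n)$ has size at least $\binom n{\alpha k}$.*

**Proof.** Each component of a 2-matching, other than an odd polygon, is the sum of two matchings. An odd polygon with $j>k$ edges is $2j/(j-1)$ times the average of its maximum matchings. Hence
$$\mathcal M(K_n)\subseteq\tfrac12\mathcal P_k(K_n)\subseteq(1+1/k)\mathcal M(K_n),$$
and Sinha's theorem applies with $\varepsilon=1/k$. □

Our value of $m$ is exponential in a power of $k$ only because the searches branch at edges of value 1. Let $\mathcal L'_m$ be the system $\mathcal L_m$ restricted to patterns with values in $\{0,2\}$. Up to a factor of two, this is the corresponding system for ordinary matchings, and it does not depend on $\mathcal C$.

**Theorem 7.2.** *For every $k\ge3$ there is $m=O(k^{22})$ such that, for every graph $G$, the projection of $\mathcal L'_m$ is contained in $\mathcal P_k(G)$. In particular, $\mathcal L'_m$ implies $x(E')\le|V'|-1$ for every $P_k$-critical subgraph $(V',E')$ of $G$.*

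**Proof.** Repeat the argument of Section 6 for a solution of $\mathcal L'_m$, with $\mathcal C$ the set of all odd cycles of length at most $k$. The graphs searched now have maximum degree two, so $|U_t|\le L(2R+1)$. Hence $m=(L+1)L(2R+1)=O(k^{22})$ suffices. The stated inequality is valid for $\mathcal P_k(G)$ because $(V',E')$ has no perfect $P_k$-matching. □

For complete graphs of odd order, the number of Sherali–Adams rounds needed to obtain the blossom inequality grows linearly with the order (Mathieu and Sinclair [7]). Theorem 7.2 shows that, for any hypomatchable graph, the level needed in $\mathcal L'_m$ is bounded by a polynomial in the least $k\ge3$ for which the graph is $P_k$-critical. This parameter is studied in Section 3 of [4].

We have not determined the correct exponent in Corollary 2.2. For $\mathcal P_k(K_n)$ it lies between $\Omega(k)$ and $2^{O(k^6)}$, and it remains open whether $\mathcal L_m$ is already exact for some $m=O(k)$.
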